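# A length-preserving Hilbert space embedding of three-dimensional shapes with least full Procrustes distortion

Claude

*Autonomous unpublished manuscript*

SUMMARY

Planar shapes can be placed in a Euclidean space so that Euclidean distance equals full Procrustes distance. We determine how much of this survives in three dimensions. For $k\geqslant4$ landmarks we construct an explicit equivariant embedding of the whole of Kendall's shape space $\Sigma_3^k$ in a Hilbert space, keeping singular shapes and distinguishing mirror images. It preserves the length of every curve and multiplies each full Procrustes distance by a factor between $2^{-1/2}$ and $1$. No embedding has smaller distortion. A finite-dimensional variant, which does not preserve lengths, obeys the same bounds. For reflection shapes we obtain a length-preserving embedding with these bounds in every dimension $m$, whereas for shapes the distortion must be at least $(7/3)^{1/2}$ when $m\geqslant4$ and $k\geqslant m+4$. For three-dimensional samples lying within a small distance $\eta$ of a non-collinear shape, the extrinsic mean for the length-preserving embedding is within $O(\eta^3)$ of the Procrustes means. The corresponding error of the multidimensional scaling mean can be of order $\eta^2$, and of order $\eta$ near coplanar shapes.

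*Some key words*: Chirality; Euclidean distortion; Extrinsic mean; Isometric embedding; Multidimensional scaling; Procrustes distance.

## 1. Introduction

Much of the convenience of planar shape analysis comes from one map. If a pre-shape is written as a complex unit vector $z$, then $z\mapsto 2^{-1/2}zz^*$ sends the shape space of Kendall (1984) into a Euclidean space, preserves the lengths of curves, and turns full Procrustes distance into Euclidean distance; see Kent (1992) and Bhattacharya & Patrangenaru (2003). Ordinary multivariate methods applied to the embedded data are therefore Procrustes methods. The same fact underlies kernel methods for planar shapes (Jayasumana et al., 2013). In three dimensions the shape space has singularities and unbounded curvature (Kendall et al., 1999), and Procrustes analysis has had no comparable description (Huckemann, 2011).

Dryden et al. (2008) sought such a framework for $m\geqslant3$ dimensions by representing a pre-shape $X$ by its Gram matrix $X^\top X$; see also Bandulasiri et al. (2009). Their analysis brings out three limitations. First, a shape is identified with its mirror image, so parity must be handled separately. Secondly, the geometry is altered, so that isotropy in the embedded tangent coordinates differs from isotropy in Procrustes tangent coordinates. Thirdly, the resulting mean differs from the Procrustes means at second order in the spread of the data, and by more near degenerate shapes. In this paper we show that a single embedding overcomes all three limitations when $m=3$, and that it approximates the full Procrustes distance as well as any embedding can.

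The closest later work is in bi-Lipschitz invariant theory, and concerns the size-and-shape distance. With reflections identified, the map $X\mapsto(X^\top X)^{1/2}$ has distortion $2^{1/2}$ (Balan & Dock, 2022; Derksen, 2024), which is optimal (Cahill et al., 2024; Blum-Smith et al., 2025). With reflections distinguished, Blum-Smith et al. (2025, Theorem 20) combine modified Gram matrices and Plücker coordinates, and show that the least distortion lies between $2^{1/2}$ and $2^{3/2}$. For the full Procrustes distance this gives an upper bound of $4$. These embeddings do not preserve lengths. The theorem of Nash (1956) gives length-preserving embeddings of the non-singular part of shape space, but supplies neither a formula nor a bound on distortion.

Our construction also uses Gram matrices and Plücker coordinates, with a normalization like that of the maps $x\mapsto x\otimes x/\|x\|$ in Cahill et al. (2024). Its new ingredient is an exact decomposition of the squared Procrustes distance, which shows that what the Gram matrix omits can be supplied by the second and third compounds of $X$. The kernel used in §2 is a matrix form of triangular discrimination. The Hilbertian nature of the scalar form is known (Fuglede, 2005), as is the link between the matrix form and the Bures metric (Lesniewski & Ruskai, 1999). Our lower bounds use Fourier analysis on tori, in the manner of Khot & Naor (2006).

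Section 2 treats reflection shapes in all dimensions. Section 3 contains the main result, Theorem 2, on three-dimensional shapes. Section 4 proves optimality and shows that the result fails for $m\geqslant4$ and $k\geqslant m+4$. It also narrows the interval of Blum-Smith et al. (2025) to $[(7/3)^{1/2},3^{1/2}]$ for $m=3$ and $k\geqslant7$. Section 5 compares mean shapes.

## 2. An embedding of reflection shape space

### 2·1. *Notation*

Let $k>m\geqslant2$, and write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$ and $\|A\|^2=\langle A,A\rangle$. The pre-shape sphere $\mathcal S_m^k$ consists of the $m\times(k-1)$ matrices of unit norm. The shape space $\Sigma_m^k$ and the reflection shape space are its quotients by the left actions of $\mathcal{SO}(m)$ and $\mathcal O(m)$ respectively.

For $X,Y\in\mathcal S_m^k$ put $M=XY^\top$. Let $s_1\geqslant\dots\geqslant s_{m-1}\geqslant|s_m|$ be the singular values of $M$, with $s_m$ given the sign of $\det M$. Then
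$$N=\max_{R\in\mathcal{SO}(m)}\langle R,M\rangle=\sum_i s_i,\qquad N_+=\max_{R\in\mathcal O(m)}\langle R,M\rangle=\sum_i|s_i|,$$
and $0\leqslant N\leqslant N_+\leqslant1$. The Riemannian and full Procrustes distances between the shapes are
$$\rho=\arccos N,\qquad d=\sin\rho=(1-N^2)^{1/2};$$
see Dryden & Mardia (1998, Ch. 4). For reflection shapes, $\rho_+$ and $d_+$ are defined in the same way from $N_+$. The eigenvalues of $XX^\top$ and $YY^\top$ are written $x_1\geqslant\dots\geqslant x_m$ and $y_1\geqslant\dots\geqslant y_m$.

The *distortion* of a map $F$ into a Hilbert space, with respect to $d$, is the least $L$ such that $\alpha d\leqslant\|F(X)-F(Y)\|\leqslant L\alpha d$ for some $\alpha>0$ and all $X,Y$. The map is *length-preserving* if the image of every curve has the Riemannian length of that curve. It is *equivariant* if $\|F(X)-F(Y)\|$ is unchanged when $(X,Y)$ is replaced by $(RXQ,RYQ)$, for $R\in\mathcal O(m)$ and $Q\in\mathcal O(k-1)$. This includes relabelling the landmarks.

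### 2·2. *The embedding*

Define the matrix-valued function
$$\Psi(X):\ t\mapsto 2^{1/2}X^\top\exp(-tXX^\top)X\qquad(t>0),$$
regarded as an element of $L^2(0,\infty)$. Write $X^\top X=\sum_{i\leqslant m}x_iu_iu_i^\top$ and $Y^\top Y=\sum_{j\leqslant m}y_jv_jv_j^\top$ with orthonormal eigenvectors. Then $\Psi(X)(t)=2^{1/2}\sum_i x_i\exp(-tx_i)u_iu_i^\top$, so $\Psi(X)$ has unit norm and depends only on the reflection shape. Moreover
$$\kappa=\langle\Psi(X),\Psi(Y)\rangle=\sum_{i,j}\frac{2x_iy_j}{x_i+y_j}C_{ij}^2,\qquad C_{ij}=u_i^\top v_j,\tag{1}$$
where $0/0$ is read as $0$.

LEMMA 1. *We have $N_+^2\leqslant\kappa\leqslant N_+$. If $X$ and $Y$ both have rank $r$, then also*
$$\frac{1+\kappa}{2}-N_+\leqslant\frac{(1-N_+)^2}{x_r+y_r}.\tag{2}$$

*Proof.* For an arbitrary $m\times m$ matrix $T$ let
$$J(T)=\tfrac12\left(\|X-TY\|^2+\|Y-T^\top X\|^2\right).$$
Neither $\kappa$ nor $\min_TJ(T)$ changes when $X$ and $Y$ are multiplied on the left by separate orthogonal matrices. We may therefore take their rows to be $x_i^{1/2}u_i^\top$ and $y_j^{1/2}v_j^\top$. Then $M_{ij}=(x_iy_j)^{1/2}C_{ij}$ and
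$$J(T)=1-\sum_{i,j}\{2T_{ij}M_{ij}-\tfrac12(x_i+y_j)T_{ij}^2\}.$$
Minimizing entry by entry gives
$$1-\kappa=\min_TJ(T).\tag{3}$$
Choosing $T=N_+R$, where $R\in\mathcal O(m)$ attains $N_+$, gives $1-\kappa\leqslant1-N_+^2$. Since the harmonic mean is at most the geometric mean, (1) gives $\kappa\leqslant\langle C,M\rangle$. This is at most $N_+$ because $C$ has operator norm at most one.

For (2), delete the zero rows so that $r=m$, and transform $Y$ orthogonally so that $M$ is symmetric and positive semidefinite. With $Z=X-Y$ we have $\|Z\|^2=2(1-N_+)$ and, for every $E$,
$$\begin{aligned}J(I+E)&=\|Z\|^2+\langle E,ZZ^\top\rangle+\tfrac12\left(\|EY\|^2+\|E^\top X\|^2\right)\\&\geqslant\|Z\|^2-\|E\|\,\|Z\|^2+\tfrac12(x_r+y_r)\|E\|^2\ \geqslant\ \|Z\|^2-\frac{\|Z\|^4}{2(x_r+y_r)}.\end{aligned}$$
Together with (3), this is (2). □

The proof also shows that $\kappa=\langle T,M\rangle$, where $T$ solves the $m\times m$ linear equation $XX^\top T+TYY^\top=2M$.

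THEOREM 1. *For all $k>m\geqslant2$, the map $2^{-1/2}\Psi$ is an equivariant, length-preserving embedding of the reflection shape space, and*
$$\tfrac12d_+^2\leqslant\tfrac12\|\Psi(X)-\Psi(Y)\|^2\leqslant d_+^2.$$

*Proof.* Equivariance follows from (1). The middle term is $1-\kappa$, which lies between $1-N_+\geqslant\frac12d_+^2$ and $1-N_+^2=d_+^2$.

It follows that a curve is rectifiable if and only if its image is. Parametrize a rectifiable curve by arc length. The curve and its image then have metric speeds almost everywhere, and their lengths are the integrals of these speeds (Burago et al., 2001, §2·7). All but countably many parameter values are limits of other values at which the pre-shape has the same rank $r$. Along such a sequence, Lemma 1 gives
$$2(1-N_+)-2(1-N_+)^2/x_r\leqslant1-\kappa\leqslant1-N_+^2,$$
so that $(1-\kappa)/\rho_+^2\to1$. Hence the two speeds agree almost everywhere. □

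## 3. An embedding of three-dimensional shape space

### 3·1. *A decomposition of the Procrustes distance*

In this section $m=3$. Let $\Lambda^jX$ be the matrix of $j\times j$ minors of $X$, and define
$$G=X^\top X,\qquad H=(\Lambda^2X)^\top\Lambda^2X,\qquad\omega=\Lambda^3X,\qquad q=\|\Lambda^2X\|.$$
All four are functions of shape, and $\omega$ changes sign under reflection. Since $q^2=x_1x_2+x_1x_3+x_2x_3$, the function $q$ vanishes exactly at the collinear shapes, which are the singular points of $\Sigma_3^k$. By the Cauchy–Binet formula,
$$\langle G_X,G_Y\rangle=\|M\|^2,\qquad\langle H_X,H_Y\rangle=\|\Lambda^2M\|^2,\qquad\langle\omega_X,\omega_Y\rangle=\det M.\tag{4}$$
Writing $e=s_1s_2+s_1s_3+s_2s_3$, we have
$$\|M\|^2=N^2-2e,\qquad\|\Lambda^2M\|^2=e^2-2N\det M.\tag{5}$$
Taking $Y=X$ gives
$$\|G\|^2=1-2q^2,\qquad\|H\|^2+2\|\omega\|^2=q^4.\tag{6}$$
From now on $(a,b,c)=(s_1,s_2,|s_3|)$ and
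$$\varepsilon=q_Xq_Y,\qquad w=1-\|M\|^2-2\varepsilon,\qquad v=2(\varepsilon-e).$$

LEMMA 2. *Let $\beta(x)=(1-x)(1+3x)/4$. Then*

(i) $d^2=w+v$ *and* $w=\frac12\|G_X-G_Y\|^2+(q_X-q_Y)^2$;

(ii) $ab+ac+bc\leqslant\varepsilon\leqslant\beta\{\max(a,\frac13)\}\leqslant\frac13$;

(iii) $|\det M|\leqslant\varepsilon(x_3y_3)^{1/2}$.

*In particular, $v\geqslant0$ and $0\leqslant w\leqslant1$.*

*Proof.* Part (i) follows from (4)–(6).

The sum of the singular values of $\Lambda^2M=\Lambda^2X(\Lambda^2Y)^\top$ is $ab+ac+bc$, and is at most $q_Xq_Y$. Also $q_X^2=x_1(1-x_1)+x_2x_3\leqslant\beta(x_1)$. The function $\beta$ is concave, and decreasing on $[\frac13,1]$, so
$$\varepsilon\leqslant\tfrac12(q_X^2+q_Y^2)\leqslant\beta\{\tfrac12(x_1+y_1)\}.$$
Since $\frac12(x_1+y_1)\geqslant(x_1y_1)^{1/2}\geqslant\max(a,\frac13)$, part (ii) follows.

Finally, $\|\omega_X\|^2=x_1x_2x_3\leqslant q_X^2x_3$, which with (4) gives (iii). □

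Thus the multidimensional scaling distance $\|G_X-G_Y\|$ accounts for only one of three nonnegative parts of $d^2$.

### 3·2. *Construction*

Since $w$ is a squared Euclidean distance, the kernel $(2+w)^{-1}=\int_0^\infty \exp(-2t-tw)\,dt$ is positive definite (Schoenberg, 1938). Let $\Gamma$ be its feature map, so that
$$\langle\Gamma(X),\Gamma(Y)\rangle=\frac1{2+w},\qquad\|\Gamma(X)-\Gamma(Y)\|^2=\frac w{2+w}.$$

DEFINITION 1. *For $X\in\mathcal S_3^k$, let*
$$\Phi(X)=\left(\frac G2,\ \Gamma,\ \frac{H}{2^{1/2}q},\ \frac{\omega}{2^{1/2}q},\ \frac{\omega\otimes\Psi}{2^{1/2}q}\right),\qquad
\Phi_0(X)=\left(\Big(\frac5{12}\Big)^{1/2}G,\ \frac{q}{3^{1/2}},\ \frac{H}{2^{1/2}q},\ \frac\omega q\right),$$
*where the components with denominator $q$ are zero when $q=0$.*

The map $\Phi_0$ is finite-dimensional. In either map, the components with denominator $q$ have total squared norm $q^2/2$, by (6). Hence, by (4), the distance $D$ between the images of $X$ and $Y$ satisfies
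$$D^2=\psi+\varepsilon-\frac{\|\Lambda^2M\|^2+2h\det M}{\varepsilon},\tag{7}$$
where the fraction is zero if $\varepsilon=0$, and
$$(\psi,h)=\Big(\frac w2+\frac w{2+w},\ \frac{1+\kappa}2\Big)\ \text{ for }\Phi,\qquad(\psi,h)=\Big(\frac{5w}6,\ 1\Big)\ \text{ for }\Phi_0.$$
Formula (7) involves only the $3\times3$ matrices $XX^\top$, $YY^\top$ and $XY^\top$, so it takes $O(k)$ operations. It also shows that both maps are equivariant.

### 3·3. *The main theorem*

THEOREM 2. *Let $k\geqslant4$.*

(a) *For both $\Phi$ and $\Phi_0$, and all pairs of shapes in $\Sigma_3^k$,*
$$\tfrac12d^2\leqslant D^2\leqslant d^2.$$

(b) *The map $\Phi$ is length-preserving, and for non-collinear shapes it satisfies*
$$0\leqslant d^2-D^2\leqslant\frac{d^4}{q_Xq_Y}.\tag{8}$$

*Proof.* Since $0\leqslant w\leqslant1$ and $\frac12(1+\kappa)\geqslant\frac12(1+N_+^2)\geqslant N_+$, both maps satisfy
$$\tfrac56w\leqslant\psi\leqslant w-\tfrac16w^2,\qquad N_+\leqslant h\leqslant1.\tag{9}$$
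If $\varepsilon=0$, then $e=v=0$ by Lemma 2(ii). In that case $d^2=w$ and $D^2=\psi$, and (a) holds.

Suppose that $\varepsilon>0$, and put $\delta=(\det M)/\varepsilon$. Substituting (5) into (7) gives
$$d^2-D^2=(w-\psi)+\frac{v^2}{4\varepsilon}+2\delta(h-N),\tag{10}$$
$$D^2-\tfrac12d^2=\left(\psi-\tfrac12w\right)+\frac{e(\varepsilon-e)}{\varepsilon}-2\delta(h-N).\tag{11}$$

*The upper bound in* (a). If $\delta\geqslant0$, every term on the right of (10) is nonnegative.

If $\delta<0$, then $e=ab-ac-bc$, and Lemma 2(ii) gives $v\geqslant4c(a+b)\geqslant8c(ab)^{1/2}$. Therefore
$$2|\delta|=\frac{2abc}\varepsilon\leqslant\frac{v(ab)^{1/2}}{4\varepsilon}.$$
Also $0\leqslant h-N\leqslant1-N^2=v+w$ and $(ab)^{1/2}\leqslant\min(\frac12,\varepsilon^{1/2})$. Hence
$$2|\delta|(h-N)\leqslant\frac{v^2}{8\varepsilon}+\frac{vw}{4\varepsilon^{1/2}}\leqslant\frac{v^2}{4\varepsilon}+\frac{w^2}8.\tag{12}$$
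Since $w-\psi\geqslant w^2/6$, expression (10) is nonnegative.

*The lower bound in* (a) *when $\delta\geqslant0$.* By (9), the first term of (11) is at least $w/3$. Here $0\leqslant e\leqslant\varepsilon$, and $9abc\leqslant Ne$ by the arithmetic–geometric mean inequality. Since $h-N\leqslant1-N=(w+v)/(1+N)$ and $2N\leqslant1+N$,
$$2\delta(h-N)\leqslant\frac{e(w+v)}{9\varepsilon}\leqslant\frac w9+\frac29\,\frac{e(\varepsilon-e)}\varepsilon.$$
So (11) is nonnegative.

*The lower bound in* (a) *when $\delta<0$.* Now $h-N\geqslant N_+-N=2c$, so that
$$D^2-\tfrac12d^2\geqslant\frac w3+\frac{e(\varepsilon-e)}\varepsilon+\frac{4abc^2}\varepsilon.$$
This is nonnegative if $e\geqslant0$. If $e<0$, the identity $e=(a-c)(b-c)-c^2$ gives $e\geqslant-c^2$ and $e^2\leqslant c^4\leqslant abc^2$. Therefore
$$D^2-\tfrac12d^2\geqslant\frac w3-c^2\Big(1-\frac{3ab}\varepsilon\Big).$$
We may assume that $\varepsilon>3ab$. As $c\leqslant b$ and $w\geqslant1-a^2-2b^2-2\varepsilon$, it then suffices to prove that
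$$W=1-a^2-2\varepsilon-5b^2+\frac{9ab^3}\varepsilon\geqslant0.$$

Suppose first that $a\leqslant\frac13$. Since $\varepsilon\leqslant\frac13$, we have $W\geqslant\frac13-a^2-5b^2+27ab^3$. This bound is concave in $a\in[b,\frac13]$. Its values at the two endpoints are
$$\tfrac13(1-9b^2)^2,\qquad\tfrac19(1-3b)(2+6b-27b^2),$$
and both are nonnegative for $0\leqslant b\leqslant\frac13$.

Suppose next that $a>\frac13$. Then $\varepsilon\leqslant\beta(a)\leqslant\frac32a(1-a)$, so $\varepsilon>3ab$ forces $t=b/(1-a)<\frac12$. Using $1-a^2-2\beta(a)=\frac12(1-a)^2$, we obtain
$$W\geqslant(1-a)^2\left(\tfrac12-5t^2+6t^3\right)=\tfrac12(1-a)^2(1-2t)(1+2t-6t^2)\geqslant0.$$
This proves (a).

*Part* (b). For $\Phi$ we have $w-\psi\leqslant w^2/4$, so the first two terms of (10) sum to at most $d^4/(4\varepsilon)$. The third term is nonpositive unless $\delta>0$. In that case $X$ and $Y$ have rank three and $N=N_+$, and (2) and Lemma 2(iii) give
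$$2\delta(h-N)\leqslant\frac{2(x_3y_3)^{1/2}}{x_3+y_3}(1-N)^2\leqslant d^4\leqslant\frac{d^4}{3\varepsilon}.$$
This proves (8).

For every fixed $X$ we now have $D/\rho\to1$ as the shape of $Y$ tends to that of $X$. If $q_X>0$ this follows from (8). If $q_X=0$ it follows from $d^2=w$ and $D^2=\psi=w+O(w^2)$. So a rectifiable curve and its image have the same metric speed, and hence the same length. By (a), a non-rectifiable curve has a non-rectifiable image. □

## 4. Lower bounds on distortion

### 4·1. *Shape spaces*

THEOREM 3. *Distortions below are with respect to the full Procrustes distance, and the bounds hold for every map into a Hilbert space.*

(i) *Let $k\geqslant4$. The distortion is at least $2^{1/2}$ on $\Sigma_m^k$ for $m\geqslant3$, and on the reflection shape space for $m\geqslant2$.*

(ii) *If $2\leqslant r\leqslant m-1$ and $k\geqslant m+r+1$, the distortion on $\Sigma_m^k$ is at least $(3-2/r)^{1/2}$.*

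*Proof.* Scale the map $F$ so that it multiplies distances by factors in $[1,L]$. For $\theta$ in the torus $(\mathbb R/2\pi\mathbb Z)^r$, let $Z(\theta)$ be the $r\times2r$ block diagonal matrix with blocks $(\cos\theta_i,\sin\theta_i)$. Define
$$X(\theta)=\begin{pmatrix}\alpha I_j&0\\0&\eta Z(\theta)\end{pmatrix},\qquad j\alpha^2+r\eta^2=1,\quad0<\eta<\alpha,$$
padded with zeros to size $m\times(k-1)$. We take $j=r=1$ in (i), and $j=m-r$ in (ii).

The matrix $X(\theta)X(\theta+\varphi)^\top$ is diagonal, with $j$ entries $\alpha^2$, the entries $\eta^2\cos\varphi_i$, and zeros otherwise. Let $f_\nu$, for $\nu\in\mathbb Z^r$, be the Fourier coefficients of $f(\theta)=F\{X(\theta)\}$. By Parseval's identity, the average over $\theta$ of $\|f(\theta+\varphi)-f(\theta)\|^2$ is
$$\Delta(\varphi)=\sum_\nu\{2-2\cos(\nu^\top\varphi)\}\|f_\nu\|^2.$$
A small shift $t$ in one coordinate moves the shape by at most $\eta|t|$. Letting $t\to0$ and summing over the coordinates gives
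$$\sum_\nu\|\nu\|^2\|f_\nu\|^2\leqslant rL^2\eta^2.\tag{13}$$

In (i), adding $\pi$ to $\theta$ changes the sign of one row. This preserves the reflection shape. It also preserves the shape when $m\geqslant3$, because there is then a zero row. So only even $\nu$ occur, and $\Delta(\pi/2)$ is at most the left side of (13). Hence $1-(1-\eta^2)^2\leqslant L^2\eta^2$, and letting $\eta\to0$ gives $L^2\geqslant2$.

In (ii), adding $\pi$ to any two coordinates of $\theta$ rotates $X(\theta)$. So $f_\nu=0$ unless the entries of $\nu$ are all even or all odd. Put $\varphi_\pm=(\pm\pi/2,\pi/2,\dots,\pi/2)$ and $\varphi_0=(\pi,0,\dots,0)$. Then
$$\tfrac12\Delta(\varphi_+)+\tfrac12\Delta(\varphi_-)+\tfrac14(r-2)\Delta(\varphi_0)\leqslant\sum_\nu\|\nu\|^2\|f_\nu\|^2.\tag{14}$$
Indeed, for odd $\nu$ the coefficient on the left is $2+(r-2)=r\leqslant\|\nu\|^2$, and for even $\nu\neq0$ it is at most $4\leqslant\|\nu\|^2$.

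The shifts $\varphi_\pm$ give $N=1-r\eta^2$, and $\varphi_0$ gives $N=1-2\eta^2$. The left side of (14) is therefore at least $\{2r+(r-2)\}\eta^2+O(\eta^4)$. Comparing with (13) and letting $\eta\to0$ gives $rL^2\geqslant3r-2$. □

Combining Theorems 1–3 with the planar embedding gives the following classification.

COROLLARY 1. *Let $k\geqslant4$. The least distortion of $\Sigma_m^k$ for the full Procrustes distance is $1$ if $m=2$, and exactly $2^{1/2}$ if $m=3$. It is at least $(7/3)^{1/2}$ if $m\geqslant4$ and $k\geqslant m+4$. For reflection shapes it is exactly $2^{1/2}$ whenever $2\leqslant m<k$. Each of these exact values is attained by an equivariant, length-preserving map.*

### 4·2. *Size-and-shape spaces*

For $m\times(k-1)$ matrices of any norm, the size-and-shape distance is $\min_{R\in\mathcal{SO}(m)}\|X-RY\|$.

THEOREM 4. *The least distortion for the size-and-shape distance is at least $(3-2/m)^{1/2}$ if $k\geqslant2m+1$. It is at most $3^{1/2}$ if $m=3$.*

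*Proof.* For the lower bound, repeat the proof of Theorem 3(ii) with $r=m$ and $X(\theta)=Z(\theta)$. The squared distances for $\varphi_\pm$ and $\varphi_0$ are $2m$ and $4$, so $mL^2\geqslant3m-2$.

For the upper bound, let $\Phi_1=2^{-1/2}(G,\,q,\,H/q,\,2^{1/2}\omega/q)$ on $\mathcal S_3^k$. By (6), $\|\Phi_1\|^2=\frac12$. Its distance $D_1$ is given by (7) with $(\psi,h)=(w,1)$. Map $\lambda X$ to $2^{1/2}\lambda\Phi_1(X)$ for $\lambda\geqslant0$. For $\lambda X$ and $\lambda'Y$, the squared distances after and before embedding are
$$(\lambda-\lambda')^2+2\lambda\lambda'D_1^2,\qquad(\lambda-\lambda')^2+2\lambda\lambda'(1-N).$$
It thus suffices to show that $\frac23(1-N)\leqslant D_1^2\leqslant2(1-N)$. If $\varepsilon=0$, then $D_1^2=1-N^2$ and this is clear, so let $\varepsilon>0$.

By (10), (12) and $w\leqslant2(1-N)$, we have $D_1^2\leqslant1-N^2+w^2/8\leqslant2(1-N)$.

Since $D_1$ is at least the distance for $\Phi_0$, Theorem 2(a) gives the lower bound when $N\geqslant\frac13$. Let $N<\frac13$, and write (10) as
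$$D_1^2=1-N^2-V,\qquad V=(\varepsilon-e)^2/\varepsilon+2\delta(1-N).$$
If $e\geqslant0$, then $\delta\leqslant N/9$, so $V\leqslant\frac13+\frac29N$, which suffices. If $e<0$, then $\delta<0$, $|e|\leqslant c^2$ and $c\leqslant N$. Hence
$$V\leqslant\varepsilon+2c^2+\frac{c^4-\frac43c^3}\varepsilon\leqslant\tfrac13+2c^2-4c^3+3c^4.$$
The last expression increases with $c$, so $D_1^2\geqslant\frac23-N(3N-4N^2+3N^3)$. The bracket increases with $N$ and equals $\frac23$ at $N=\frac13$, which completes the proof. □

## 5. Comparisons

### 5·1. *Mean shapes*

In this section $m=3$, and $D$ is the distance for $\Phi$.

DEFINITION 2. *A mean $\Phi$-shape of a random shape $X$ is a minimizer of $E\{D^2(X,\cdot)\}$, that is, a shape whose image is nearest to $E\{\Phi(X)\}$.*

A minimizer exists by compactness. The full Procrustes, partial Procrustes and Riemannian means are defined in the same way from the losses $\sin^2\rho$, $4\sin^2(\rho/2)$ and $\rho^2$. Sample means correspond to the empirical distribution.

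Fix $q_0>0$, and let $X_0$ satisfy $q(X_0)\geqslant q_0$. The non-collinear shapes form a smooth Riemannian manifold, in which $\{q\geqslant q_0\}$ is compact. So there is a ball $B$ about $X_0$, of radius independent of $X_0$, with the following properties. It lies in $\{q\geqslant q_0/2\}$, its geodesics are minimizing, and it and all smaller concentric balls are convex. Moreover, for $x\in B$ and unit-speed geodesics $\gamma$ in $B$,
$$\frac{\partial^2}{\partial t^2}\rho^2\{x,\gamma(t)\}=2+O[\rho^2\{x,\gamma(t)\}].\tag{15}$$

The radius and the implied constant can be chosen independently of $k$. To see this, note that each assertion involves at most four $3\times(k-1)$ matrices. An element of $\mathcal O(k-1)$ moves their rows into the first twelve coordinates, and $\Sigma_3^{13}$ sits in $\Sigma_3^k$, for $k>13$, with the same distances and geodesics. All constants below thus depend only on $q_0$.

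LEMMA 3. *Let $\xi=\rho^2-D^2$. For small enough $\eta$, and shapes $x,y,y'$ within distance $4\eta$ of $X_0$,*
$$|\xi(x,y)-\xi(x,y')|=O\{\eta^3\rho(y,y')\}.$$

*Proof.* By (8), $\xi=O(\rho^4)$ on $B\times B$. We use the fact that a continuous real function whose second differences at every step $\tau$ are bounded by $A\tau^2$ has an $A$-Lipschitz derivative.

Let $\gamma$ be a unit-speed geodesic in $B$. Put $z=\gamma(t)$, $z_\pm=\gamma(t\pm\tau)$ and $S=\Phi(z_+)+\Phi(z_-)-2\Phi(z)$. The parallelogram law gives
$$\|S\|^2=2D^2(z,z_+)+2D^2(z,z_-)-D^2(z_+,z_-)=O(\tau^4).\tag{16}$$
So, along any geodesic in $B$, all scalar projections of $\Phi$ have uniformly Lipschitz derivatives.

For $x\in B$ let $\ell=\rho(x,z)$ and $\zeta(x)=\xi(x,z_+)+\xi(x,z_-)-2\xi(x,z)$. Expanding the squared norms, and using (15), gives
$$\zeta(x)=2\langle\Phi(x)-\Phi(z),S\rangle+O\{(\ell+\tau)^2\tau^2\}.\tag{17}$$
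If $\ell\leqslant\tau$, then $\zeta(x)=O(\tau^4)$ directly, and so the inner product in (17) is $O(\tau^4)$.

If $\ell>\tau$, let $x'$ be the point at distance $\tau$ from $z$ on the geodesic to $x$. Taylor expansion along that geodesic gives, in norm,
$$\Phi(x)-\Phi(z)=(\ell/\tau)\{\Phi(x')-\Phi(z)\}+O(\ell^2).$$
By (16) and the previous case applied to $x'$, the inner product in (17) is $O(\ell\tau^3+\ell^2\tau^2)$. In both cases, therefore, $\zeta(x)=O\{(\ell+\tau)^2\tau^2\}$.

Now let $\gamma$ start at $y$, pass through $y'$ and have length $8\eta$. The function $t\mapsto\xi\{x,\gamma(t)\}$ is $O(\eta^4)$, and its derivative has Lipschitz constant $O(\eta^2)$. By the mean value theorem the derivative is $O(\eta^3)$ at some point, and hence at every point. □

THEOREM 5. *Let $X$ be a random shape in $\Sigma_3^k$, and let $\mu$ be a mean $\Phi$-shape of $X$.*

(a) *For every distribution of $X$, $E\{d^2(X,\mu)\}\leqslant2\min_y E\{d^2(X,y)\}$.*

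(b) *For each $q_0>0$ there are $\eta_0,K>0$, depending only on $q_0$, with the following property. If $q(X_0)\geqslant q_0$ and $\rho(X,X_0)\leqslant\eta\leqslant\eta_0$ almost surely, then $\mu$ is within Riemannian distance $K\eta^3$ of every full Procrustes, partial Procrustes and Riemannian mean of $X$.*

*Proof.* For any shape $y$, Theorem 2(a) gives
$$E\{d^2(X,\mu)\}\leqslant2E\{D^2(X,\mu)\}\leqslant2E\{D^2(X,y)\}\leqslant2E\{d^2(X,y)\},$$
which proves (a).

For (b), let $g$ be any of the four losses, and let $\mu_g$ be a corresponding mean. Since $\rho\leqslant\pi/2$, we have $\rho^2/5\leqslant g\leqslant\rho^2$. Thus $E\{\rho^2(X,\mu_g)\}\leqslant5\eta^2$, and so $\rho(\mu_g,X_0)<4\eta$.

Let $\mu_*$ be a Riemannian mean. By (15), for small $\eta$ the function $E\{\rho^2(X,\cdot)\}$ has second derivative at least one along the geodesic from its minimizer $\mu_*$ to $\mu_g$. Write $\xi_g=\rho^2-g$. Since $\mu_g$ minimizes the expected loss $g$,
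$$\tfrac12\rho^2(\mu_g,\mu_*)\leqslant E\{\rho^2(X,\mu_g)-\rho^2(X,\mu_*)\}\leqslant E\{\xi_g(X,\mu_g)-\xi_g(X,\mu_*)\}.$$
The right side is $O\{\eta^3\rho(\mu_g,\mu_*)\}$. For $g=D^2$ this is Lemma 3. For the other losses, $\xi_g$ is a function of $\rho$ with derivative $O(\rho^3)$. Hence every $\mu_g$ is within $O(\eta^3)$ of $\mu_*$. □

*Remark* 1. The multidimensional scaling mean does not have this accuracy. Let $X_0=(\mathrm{diag}(\sigma),0)$ and $Z=(\mathrm{diag}(z),0)$, where $\sigma$ and $z$ are orthogonal unit vectors, $\sigma_1\geqslant\sigma_2\geqslant\sigma_3\geqslant0$ and $\sigma_2>0$. For small $\eta$, the sample $X_0\cos\eta\pm Z\sin\eta$ has Riemannian mean $X_0$. The mean of Dryden et al. (2008) has squared singular values $\sigma_i^2\cos^2\eta+z_i^2\sin^2\eta$. If $\sigma_3>0$ and $z_3=0$, its error is of exact order $\eta^2$. If $\sigma_3=0$ and $z=(0,0,1)^\top$, its error is $\eta$, whichever parity is assigned to it. Theorem 5(b) covers both cases.

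### 5·2. *Discussion*

At shapes of rank three, $\Phi$ is smooth and its differential is a linear isometry. Isotropy in the embedded tangent space is therefore equivalent to isotropy in Procrustes tangent coordinates, and the choice between the two systems raised by Dryden et al. (2008) does not arise.

Many analyses need no projection back to shape space. The ambient mean $E\{\Phi(X)\}$ is unique for every distribution, with no condition on eigenvalue gaps. Since $D\leqslant1$, its sample version, based on $n$ independent observations, has mean squared error at most $1/(2n)$ for every $k$. Principal coordinates and between-group and within-group sums of squares can be computed from (7) alone, and classical scaling of these distances never produces negative eigenvalues. For a sample of full Procrustes diameter $\eta$ on which $q\geqslant q_0$, (8) shows that every squared distance is correct to within relative error $\eta^2/q_0^2$.

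Unlike the multidimensional scaling mean, the mean $\Phi$-shape is not given here in closed form. We also do not know whether a single finite-dimensional equivariant map can have both properties in Theorem 2. The exact least distortions remain open for shapes when $m\geqslant4$, and for size-and-shapes when $m\geqslant3$.
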